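# How many predictors does it take to rank them without labeled data?

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent binary classifiers whose error rates depend only on the true class can be ranked from their agreements, with no labels. How far does this extend when there are arbitrarily many classes, or when error rates vary from instance to instance?

We answer this for conditionally independent classifiers that are each correct with probability at least $(1+\theta)/2$ on every instance. For small $\theta$ and $\varepsilon$, resolving an accuracy gap $\varepsilon$ has a sharp threshold at
$$M_c=\frac{\log(1/\theta)\,\log(1/\varepsilon)}{\pi\theta}$$
classifiers. Below it, we construct binary ensembles that no amount of unlabeled data can rank. Above it, a nonlinear agreement score ranks every ensemble, with a sample size independent of the number of classes. Ranking thus needs almost quadratically fewer classifiers than labeling, which needs order $\theta^{-2}\log(1/\varepsilon)$. We also determine the price of this saving: with $r$ times fewer classifiers than labeling needs, the optimal sample size is $\varepsilon^{-\Theta(r)}$, until the threshold is reached.

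## Introduction

A hospital may wish to compare its radiologists on scans that have no confirmed diagnosis. A company may wish to compare annotators, or language models, on questions that have no answer key. In both cases the only evidence is how the predictors agree with one another.

Parisi, Strino, Nadler and Kluger [1] showed that this evidence can suffice. For conditionally independent binary classifiers, the covariance matrix has rank one off the diagonal, and the associated eigenvector orders the classifiers. Three informative classifiers are enough. Their paper closes by proposing extensions to many classes and to instances of varying difficulty. The two extensions share an obstacle. A classifier may be excellent on one kind of instance and barely useful on another, and each kind may be hidden, or too rare to be seen twice.

Earlier work deals with this obstacle in three ways. The first is to estimate the full confusion matrices of the Dawid–Skene model [2–5]. The resulting guarantees grow polynomially with the number of classes [4, 5]. The second is to constrain difficulty, by a parametric form [6] or by requiring the same ordering of classifiers on all instances [7]. The third is to treat the majority vote as the truth. This needs no model, but when classifiers beat a coin by a margin $\theta$ it takes order $\theta^{-2}\log(1/\varepsilon)$ of them.

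The closest results concern answers that are identically distributed given the instance. The data then form a binomial mixture, whose functionals can be estimated by polynomial approximation [8]. Threshold functionals of repeated answers are studied in [9]. Approximating the sign function outside $(-\theta,\theta)$ takes degree about $\theta^{-1}\log(1/\varepsilon)$ [10]. However, classifiers that are to be ranked differ from one another, so this theory does not apply to them.

We solve the problem for classifiers that differ arbitrarily, with three findings:

1. With fewer than $(1-o(1))M_c$ classifiers, the ranking is not identifiable under instance difficulty. Under the original independence assumption with $K$ classes, it needs $\Omega(\sqrt K)$ instances.
2. With more than $(1+o(1))M_c$ classifiers, a single score, computed by a small linear program, ranks every ensemble. Unequal skills therefore cost a factor $\log(1/\theta)/\pi$ over the identically distributed case.
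3. Above the threshold, the logarithm of this score's sample size is optimal up to a constant factor.

Several tools come from earlier work. Combining linear programming duality with complex analysis is an idea from population recovery [11, 12]. Scores that tolerate unequal noise rates resemble the robust polynomials of [13]. Polynomial approximation on touching domains is studied in [14]. The lower bound in the third finding is a standard moment-matching argument, as in [15].

## Problem setup

An instance has a label $Y\in\{1,\dots,K\}$, and $M\ge3$ classifiers predict it by $f_1,\dots,f_M$. The accuracy of $f_i$ is $p_i=\Pr[f_i=Y]$. We observe the predictions on $S$ instances, and no labels.

### Assumptions

We assume that (i) the instances are i.i.d.; (ii) each instance has a hidden state $Z$, which determines $Y$, and given which the predictions are independent; and (iii) for every $i$,
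$$\Pr[f_i=Y\mid Z]\ \ge\ \frac{1+\theta}{2}.\tag{1}$$
We call this an *ensemble with margin $\theta$*. Condition (1) is the bounded noise condition of [16]. Nothing is assumed about class frequencies, or about which wrong labels are chosen.

Two special cases correspond to the extensions proposed in [1].

- **Many classes.** Here $Z=Y$, so the classifiers are independent given the label, and $K$ is arbitrary.
- **Instance difficulty.** Here $Y$ is uniform on $\{-1,1\}$. Independently of $Y$, each instance draws a skill vector $\mu\in[\theta,1]^M$ from an unknown distribution $\rho$, and $f_i$ is correct with probability $(1+\mu_i)/2$.

Our upper bound holds for all ensembles with margin $\theta$. Our lower bounds hold in each special case separately. They use equiprobable classes, so they also apply to the balanced accuracy used in [1].

A procedure *resolves gap $\varepsilon$* if it names the better of $f_1,f_2$ with probability at least $2/3$ whenever $|p_1-p_2|\ge\varepsilon$. Let $S^*(M,\theta,\varepsilon)$ be the least sample size for which this is possible for every $K$, with $S^*=\infty$ if there is none. Throughout,
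$$L=\log(1/\varepsilon),\qquad \Lambda=\log(1/\theta),\qquad M_c=\frac{L\Lambda}{\pi\theta}.$$

## Ensembles that cannot be ranked

We begin with two examples of instance difficulty. In the first, $\mu=(1,\frac12,\frac12)$ on two thirds of the instances and $\mu=(\frac12,1,1)$ on the rest. All three covariances equal $\frac12$, so the law of the predictions is symmetric in the classifiers. Yet $f_1$ makes half as many errors as $f_2$.

In the second, $\theta<1/3$, and $\mu$ is $(\theta,3\theta,1,\dots,1)$ or $(1,\theta,\theta,\dots,\theta)$ with equal probability. Then $p_1-p_2=(1-3\theta)/4>0$, while the covariances satisfy $q_{1j}<q_{2j}$ for $j\ge3$. The leading eigenpair $(\lambda,v)$ of the covariance matrix has $\lambda\ge1$, $v>0$ and
$$(\lambda-1+q_{12})(v_1-v_2)=\sum_{j\ge3}(q_{1j}-q_{2j})v_j<0 .$$
So this eigenvector gives the wrong order, however large $M$ is.

The following lemma, proven in the Supplementary Information, produces examples that defeat every method. Write $\mu_I=\prod_{i\in I}\mu_i$.

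**Lemma 1.** *Let $\theta\le1/2$. Let $\sigma$ be a signed measure on $[\theta,1]^{M-1}$ with total variation norm $1$ and total mass at least $16\varepsilon$, and put*
$$D^2=\sum_{|I|\ \mathrm{odd}}\Big(\int\mu_I\,d\sigma\Big)^2 .$$

*(a) There is an instance-difficulty ensemble with $p_1-p_2\ge2\varepsilon$ for which exchanging $f_1$ and $f_2$ changes the law of the predictions by at most $D/2$ in total variation distance.*

*(b) For even $K\ge6/\varepsilon^2$, any procedure that resolves gap $\varepsilon$ with $K$ equiprobable classes and $Z=Y$ has $S^2/K+SD/2\ge2/9$.*

For a permutation-invariant $\sigma$, the condition $D=0$ says that the polynomial $\int\prod_i(1+\zeta\mu_i)\,d\sigma$ is even in $\zeta$. Constructing such a polynomial with a large value at the origin gives our main result.

**Theorem 1.** *Fix $\eta\in(0,1)$, and let $\theta$ and $\varepsilon$ be smaller than a constant depending only on $\eta$. Suppose $M\le(1-\eta)M_c$.*

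*(a) There is a binary ensemble with margin $\theta$ and $p_1-p_2\ge\varepsilon$ whose law of predictions is unchanged when $f_1$ and $f_2$ are exchanged. In particular $S^*=\infty$.*

*(b) For even $K\ge6/\varepsilon^2$, resolving gap $\varepsilon$ needs at least $\sqrt K/3$ instances, even if the classes are equiprobable and the classifiers are independent given the label.*

No relation between $\theta$ and $\varepsilon$ is required.

## Ranking by a nonlinear agreement score

To evaluate $f_i$ on an instance, let $k_i$ be the number of other classifiers that agree with it, minus the number that disagree. Given an odd function $g$, define
$$\hat p_i=\text{the average of }\ \frac{1+g(k_i)}2\ \text{ over the $S$ instances}.\tag{2}$$
A linear $g$ measures average agreement, and $g=\operatorname{sign}$ compares $f_i$ with the majority. Our $g$ is allowed to take values far outside $[-1,1]$.

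Put $n=M-1$. For $0\le j\le n$, let $P_j$ be the law of a sum of $n$ independent signs, of which $j$ equal $1$ and the others have mean $\theta$.

**Lemma 2.** *Suppose that $g$ is odd and*
$$|g|\le B,\qquad |\mathbb E_{P_j}\,g-1|\le\beta\quad(0\le j\le n).\tag{3}$$
*Then $|\mathbb E\hat p_i-p_i|\le\beta/2$ for every ensemble with margin $\theta$, every $K$ and every $i$.*

Minimizing $B$ subject to (3) is a linear program with $O(M)$ variables and constraints. It does not depend on the data. The next theorem shows that it becomes feasible just where Theorem 1 stops applying.

**Theorem 2.** *Fix $\eta\in(0,1)$, and let $\theta$ and $\varepsilon$ be smaller than a constant depending only on $\eta$. If $M\ge(1+\eta)M_c$, then (3) has an odd solution with $\beta=\varepsilon/2$ and*
$$\log B\le C_\eta\Big(L+\frac{L^2}{M\theta^2}\Big).$$
*The estimator (2) resolves gap $\varepsilon$ from $\lceil8B^2\varepsilon^{-2}\log12\rceil$ instances. With $\log(6M)$ in place of $\log 12$, it orders all pairs with gap at least $\varepsilon$ simultaneously, with probability at least $2/3$.*

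The constant $\pi$ has a geometric origin. All factors $1+\mu\zeta$ with $\mu\in[\theta,1]$ have modulus at most one on the disc $|1+\zeta|\le1$. An even polynomial built from them is thus controlled on two discs that touch at the origin. At distance $a$ from the origin, the cusp between the discs transmits outside influence only of order $e^{-\pi/a}$. This matches $\theta$ at $a=\pi/\Lambda$, and the proofs show that the best bias is about $e^{-M\theta a}$.

## The cost in unlabeled data

The sample size in Theorem 2 grows quickly as $M$ decreases. This cannot be avoided.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for $\theta,\varepsilon\le c$ and $M\ge M_c$,*
$$\log S^*\ \ge\ c\Big(L+\frac{L^2}{M\theta^2}\Big).$$
*The bound holds for instance difficulty alone, and for many classes alone.*

To read the three theorems together, write $M=L/(r\theta^2)$ with $r\ge1$. Then
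$$S^*=\begin{cases}\varepsilon^{-\Theta(r)}&\text{if }\ r\le\dfrac{\pi}{(1+\eta)\,\theta\Lambda},\\[3mm] \infty&\text{if }\ r\ge\dfrac{\pi}{(1-\eta)\,\theta\Lambda}.\end{cases}$$

No such trade is available for combining the classifiers. If every $\mu_i$ equals $\theta$, the laws of the predictions under the two labels have Hellinger affinity $(1-\theta^2)^{M/2}$. By Le Cam's inequality, every combiner then errs with probability at least $\frac14(1-\theta^2)^M$, even if it knows the model. Labeling with error $\varepsilon$ therefore needs $M=\Omega(L/\theta^2)$, whatever the sample size.

## Summary and Discussion

The ranking guarantee of [1] extends to arbitrary classes and arbitrary instance difficulty once the ensemble has about $M_c$ members, and no method extends it to smaller ensembles. Between $M_c$ and order $L/\theta^2$, the classifiers can always be ranked, although the instances cannot always be labeled. Theorem 3 also supports common practice. If the sample size must be a fixed power of $1/\varepsilon$, comparison with the majority vote uses the optimal number of classifiers up to a constant factor.

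The results have limits. The threshold is sharp only as $\theta$ and $\varepsilon$ tend to zero, and near it the necessary sample size is too large for practical use. We have not determined the constant in the exponent $\Theta(r)$. It also remains open how the threshold changes when some classifiers form a cartel in the sense of [1].

---

# Supplementary Information

Below, $C$ denotes an absolute constant that may change from line to line. For $\mathbf c\in\mathbb R^{n+1}$ we write
$$Q_{\mathbf c}(\zeta)=\sum_{j=0}^n c_j(1+\zeta)^j(1+\theta\zeta)^{n-j}.\tag{S1}$$
Every real polynomial of degree at most $n$ has exactly one such representation, and $Q_{\mathbf c}(0)=\sum_jc_j$.

## A. From signed measures to ensembles

*Proof of Lemma 1.* (a) Let $m$ be the total mass of $\sigma$, and let $\sigma$ act on coordinates $2,\dots,M$. Put $\Sigma=(\delta_1-\delta_\theta)\otimes\sigma$, where $\delta_t$ is the point mass at $t$. This measure has mass $0$ and norm $2$, so its positive and negative parts $\Sigma^\pm$ are probability measures.

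Under a skill distribution $\rho$, the moment $\mathbb E\prod_{i\in I}f_i$ is $\int\mu_I\,d\rho$ for even $|I|$ and zero for odd $|I|$. For even $|I|$, the integral $\int\mu_I\,d\Sigma$ vanishes unless $1\in I$. In that case it equals $(1-\theta)\int\mu_{I\setminus\{1\}}\,d\sigma$. By Parseval's identity and the Cauchy–Schwarz inequality, the prediction laws under $\Sigma^+$ and $\Sigma^-$ are within total variation distance $D/2$.

Let a tilde denote exchange of the first two coordinates, and take $\rho=\frac12(\Sigma^++\tilde\Sigma^-)$. Then $\tilde\rho=\frac12(\Sigma^-+\tilde\Sigma^+)$, so the prediction laws under $\rho$ and $\tilde\rho$ are also within $D/2$. Under $\rho$,
$$p_1-p_2=\tfrac14\int(\mu_1-\mu_2)\,d\Sigma=\tfrac14(1-\theta)m\ge2\varepsilon .$$

(b) Split the $K$ classes into pairs, and draw a skill vector for each pair independently from $\rho$. Given the label, the classifiers act independently: $f_i$ outputs the label with probability $(1+\mu_i)/2$, and otherwise outputs its partner. Each draw defines an ensemble with $Z=Y$ and margin $\theta$.

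Its gap is an average of $K/2$ independent variables in $[-\frac12,\frac12]$ with mean at least $2\varepsilon$. By Chebyshev's inequality, the gap is below $\varepsilon$ with probability at most $1/(2K\varepsilon^2)\le1/12$. The symmetric statement holds for $\tilde\rho$.

A procedure that resolves gap $\varepsilon$ therefore distinguishes $\rho$ from $\tilde\rho$ with success probability at least $\frac23\cdot\frac{11}{12}$ under each. So the two averaged laws of the data are at distance at least $2/9$. On the other hand, two instances fall in the same pair with probability at most $S^2/K$. Given that the pairs are distinct, the data are $S$ independent instances of the binary model in (a). Hence the distance is at most $S^2/K+SD/2$. $\square$

## B. An even polynomial with small coefficients

*Proof of Theorem 1.* Put
$$\gamma=\frac\eta2,\quad w=1+\theta,\quad a=\frac{\pi}{w(1-\gamma)\Lambda},\quad n=\lceil(1-\eta)M_c\rceil,\quad \tau=n\theta a,$$
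and $\delta=e^{-\pi/(wa)}=\theta^{1-\gamma}$. For small $\theta$ and $\varepsilon$ we have $\theta\le1/8$, $a\le1$, $n\theta\ge1$ and $\tau\le(1-\gamma)L+1$. We will construct an even polynomial $Q=Q_{\mathbf c}$ with
$$Q(0)\ge\tfrac12e^{-\tau},\qquad \|\mathbf c\|_1\le2+C\sqrt\tau.\tag{S2}$$

**A norm.** The map $v=(1+\zeta)/(1+\theta\zeta)$ sends the disc $\Delta=\{|\zeta+1/w|\le1/w\}$ onto the closed unit disc, and sends $0$ to $1$. For a function $h$ on $\Delta$, let $\|h\|$ be the sum of the absolute values of its Taylor coefficients in $v$. This norm is submultiplicative and dominates the supremum norm. By (S1) and the identity $1/(1+\theta\zeta)=(1-\theta v)/(1-\theta)$,
$$\|\mathbf c\|_1=\|(1+\theta\zeta)^{-n}Q_{\mathbf c}\|,\qquad \|(1+\theta\zeta)^{-n}\|\le e^{3n\theta}.\tag{S3}$$

**An even function.** With principal branches, set $s=-\operatorname{artanh}(\theta\zeta)$, $\alpha=\theta a$ and
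$$T(\zeta)=(1-\theta^2\zeta^2)^{n/2}\exp\big(-n\sqrt{s^2+\alpha^2}\big).$$
The function $T$ is even, and $T(0)=e^{-\tau}$. For $|\zeta|<1/\theta$, we have $s^2+\alpha^2\in(-\infty,0]$ only if $\zeta=iy$ with $|\arctan\theta y|\ge\theta a$. So $T$ is analytic in this disc off the two rays $\pm i[a,\infty)$. The square root has nonnegative real part, so
$$|T(\zeta)|\le(1+16\theta^2)^{n/2}\le e^{n\theta}\qquad(|\zeta|\le4).$$

Inside $\Delta$ we have $\operatorname{Re}s>0$. A classical Laplace transform [17], with $J_1$ the Bessel function, gives
$$\frac{T(\zeta)}{(1+\theta\zeta)^n}=e^{ns-n\sqrt{s^2+\alpha^2}}=1-\int_n^\infty e^{-(t-n)s}\,\frac{\alpha n\,J_1(\alpha\sqrt{t^2-n^2})}{\sqrt{t^2-n^2}}\,dt .$$
For $x\ge0$, the function
$$e^{-xs}=\Big(\frac{1-\theta}{1+\theta-2\theta v}\Big)^{x/2}$$
has nonnegative Taylor coefficients in $v$ that sum to $1$, so its norm is $1$. Substituting $y=\alpha\sqrt{t^2-n^2}$ and using $|J_1(y)|\le Cy^{-1/2}$, we obtain
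$$\|(1+\theta\zeta)^{-n}T\|\le1+\tau\int_0^\infty\frac{|J_1(y)|}{\sqrt{y^2+\tau^2}}\,dy\le1+C\sqrt\tau.\tag{S4}$$

**Approximation by a polynomial.** Let $\mathcal K=\Delta\cup(-\Delta)$. Inversion maps the complement of $\mathcal K$ in the Riemann sphere onto the strip $|\operatorname{Re}\xi|<w/2$. Hence
$$\Phi(\zeta)=\cot\frac{\pi}{2w\zeta}$$
maps this complement conformally onto $\{|\omega|>1\}$, fixing infinity. Let $\psi$ be its inverse, and put $R=1+\delta$.

On the two rays, $|\Phi|\ge\coth\frac{\pi}{2wa}\ge1+2\delta>R$. Also $|\Phi(\zeta)|>2$ for $|\zeta|>4$, since $|\tan z|\le\tan|z|$ for $|z|<\pi/2$. So $T$ is analytic on and inside the curve $|\Phi|=R$, and is bounded there by $e^{n\theta}$.

The Faber polynomials $F_k$, of degree $k$, are defined by
$$\frac{\omega\psi'(\omega)}{\psi(\omega)-\zeta}=\sum_{k\ge0}F_k(\zeta)\,\omega^{-k}.\tag{S5}$$
For $\zeta\in\mathcal K$, the function $G(z)=1/(\psi(1/z)-\zeta)$ is univalent in the unit disc and vanishes at $0$. The left side of (S5) equals $zG'(z)/G(z)$ at $z=1/\omega$. By the Koebe distortion theorem [18], its modulus is at most $(1+|z|)/(1-|z|)$. Cauchy's estimate on $|z|=k/(k+1)$, together with $F_0=1$, gives $|F_k|\le e(2k+1)$ on $\mathcal K$.

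The Cauchy–Schwarz inequality gives $\|h\|\le\sup_\Delta|h|+2\sup_\Delta|dh/dv|$. Since $|d\zeta/dv|\le2$ on $\Delta$, Bernstein's inequality for polynomials on a disc yields $\|F_k\|\le C(k+1)^2$.

Now insert (S5) into Cauchy's formula for $T$ on the curve $|\Phi|=R$. On $\mathcal K$ this gives
$$T=\sum_{k\ge0}t_kF_k,\qquad t_k=\frac1{2\pi i}\oint_{|\omega|=R}\frac{T(\psi(\omega))}{\omega^{k+1}}\,d\omega,\qquad |t_k|\le e^{n\theta}R^{-k}.$$
Define $Q=\sum_{k\le n}t_kF_k$. As $\psi$ is odd and $T$ is even, $t_k$ vanishes for odd $k$, and $F_k$ is even for even $k$. Both $\psi$ and $T$ commute with conjugation. So $Q$ is a real even polynomial of degree at most $n$.

Using (S3) and $R\ge e^{\delta/2}$,
$$\|(1+\theta\zeta)^{-n}(T-Q)\|\le Ce^{4n\theta}\sum_{k>n}k^2e^{-k\delta/2}\le C\delta^{-3}\exp\Big(-n\theta\big(\tfrac14\theta^{-\gamma}-4\big)\Big).$$
Since $n\theta\ge1$, for small $\theta$ this is at most $\frac12e^{-n\theta}\le\frac12e^{-\tau}$. The same bound applies to $|T(0)-Q(0)|$. Together with (S4), this proves (S2).

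**Conclusion.** Let $U_j$ be the uniform distribution on the vectors in $\{\theta,1\}^n$ with exactly $j$ ones, and put $\sigma=\sum_jc_jU_j/\|\mathbf c\|_1$. This measure has norm $1$, is permutation invariant, and satisfies
$$\int\prod_i(1+\zeta\mu_i)\,d\sigma=Q(\zeta)/\|\mathbf c\|_1 .$$
As $Q$ is even, $D=0$. By (S2), the mass of $\sigma$ is at least $\varepsilon^{1-\gamma}/(C\sqrt L)$, which exceeds $16\varepsilon$ for small $\varepsilon$. Lemma 1 gives both claims for $n+1\ge M$ classifiers. Deleting the extra classifiers preserves the symmetry in (a), and cannot make the task in (b) easier. $\square$

## C. Even polynomials are small at the origin

Put $\ell(\zeta)=\frac12|\zeta|^2-|\operatorname{Re}\zeta|$ and $\varphi=\max(\ell,\theta\ell)$. For $\operatorname{Re}\zeta\le0$ and $\mu\in[\theta,1]$,
$$\log|1+\mu\zeta|\le\mu\operatorname{Re}\zeta+\tfrac12\mu^2|\zeta|^2\le\mu\,\ell(\zeta)\le\varphi(\zeta).\tag{S6}$$

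**Lemma S1.** *Let $0<a<b\le1/2$. If a polynomial $E$ satisfies $|E|\le e^{n\varphi}$ on $|\zeta|\le b$, then $|E(0)|\le e^{-n\kappa}$, where*
$$\kappa=\theta\Big(a-\frac{a^2}{b}-b^{3/2}\Big)-b^2e^{-\pi(1/a-1/b)}.$$

*Proof.* We may assume $E\ne0$. The function $u=\frac1n\log|E|$ is subharmonic. Write $1/\zeta=x+iy$, so that $\ell=|\zeta|^2(\frac12-|x|)$.

First consider the half-strip $|x|<\frac12$, $y>1/b$. There $u\le b^2/2$, and $u\le0$ on its two sides. The harmonic measure of its base is
$$\frac2\pi\arctan\frac{\cos\pi x}{\sinh\pi(y-1/b)}\le\frac4\pi\,e^{-\pi(y-1/b)} .$$
Apply the maximum principle for subharmonic functions bounded above, here and in the opposite half-strip. It gives
$$u\le b^2e^{-\pi(1/a-1/b)}\qquad\text{for }|x|\le\tfrac12,\ |y|=1/a.\tag{S7}$$

Next let $N$ be the set of $\zeta\neq0$ with $|x|\le\frac12$ and $|y|\le1/a$. It is closed, and contains the rays $\pm i[a,\infty)$. The open set $\Omega=\{|\zeta|<b\}\setminus N$ contains $0$. The function $H=\operatorname{Re}\sqrt{\zeta^2+a^2}$ is continuous, is harmonic on $\Omega$, and has $H(0)=a$. We bound $u+\theta H$ on the two parts of $\partial\Omega$.

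*On $\partial\Omega\cap N$,* either $\ell=0$ or $|y|=1/a$, so the bound in (S7) holds. Moreover, $|\operatorname{Re}\zeta|\le b^2/2$ and $|\zeta|^2\ge(a^{-2}+\frac14)^{-1}\ge a^2-a^4/4$. So $z=\zeta^2+a^2$ satisfies
$$\operatorname{Re}z=a^2-|\zeta|^2+2(\operatorname{Re}\zeta)^2\le\tfrac34b^4,\qquad|\operatorname{Im}z|\le b^3 .$$
Hence $H^2=\frac12(|z|+\operatorname{Re}z)\le\frac34b^4+\frac12b^3\le b^3$.

*On $\partial\Omega\setminus N$,* we have $|\zeta|=b$. Then $|y|<1/a$, so $|x|>\frac12$ and $\ell<0$. Thus $u\le\theta(b^2/2-|\operatorname{Re}\zeta|)$. Also $\sqrt{\zeta^2+a^2}=\pm\zeta\sqrt{1+a^2/\zeta^2}$, and $|\sqrt{1+z}-1|\le|z|$ for $|z|\le1$. Hence $H\le|\operatorname{Re}\zeta|+a^2/b$.

On both parts, $u+\theta H\le\theta a-\kappa$. The maximum principle on $\Omega$ gives $u(0)\le-\kappa$. $\square$

## D. Construction of the score

*Proof of Lemma 2.* For $j\ne i$, let $z_j=1$ if $f_j=f_i$, and $z_j=-1$ otherwise. Given $Z$ and $f_i$, these signs are independent, and their sum is $k_i$.

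If $f_i=Y$, their means lie in $[\theta,1]$ by (1). Each is then a mixture of the constant $1$ and a sign of mean $\theta$. So the law of $k_i$ is a mixture of $P_0,\dots,P_n$, and the conditional mean of $g(k_i)$ is within $\beta$ of $1$.

If $f_i\ne Y$, agreeing with $f_i$ is an error, so the means lie in $[-1,-\theta]$. As $g$ is odd, the conditional mean of $g(k_i)$ is within $\beta$ of $-1$. Averaging proves the claim. $\square$

*Proof of Theorem 2.* Put $n=M-1$ and
$$\gamma=\frac\eta{10},\qquad a=\frac{\log(2/\varepsilon)}{(1-2\gamma)n\theta},\qquad b=\frac a\gamma .$$
For small $\theta$ and $\varepsilon$, the hypothesis on $M$ gives
$$a\le\frac{\pi}{(1+\eta/2)(1-2\gamma)\Lambda}\le\frac{(1-\gamma)\pi}{\Lambda}.$$
Hence $e^{-\pi(1/a-1/b)}=e^{-\pi(1-\gamma)/a}\le\theta$. For small $\theta$ we also have $b\le1/2$, and the constant of Lemma S1 satisfies
$$\kappa\ge\theta a\big(1-\gamma-a^{1/2}\gamma^{-3/2}-a\gamma^{-2}\big)\ge(1-2\gamma)\theta a .$$
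So $e^{-n\kappa}\le\varepsilon/2=\beta$. Set $B=1+e^{n(b^2/2+\theta b)}$, which obeys the stated bound on $\log B$.

**An inequality for signed combinations.** Fix a nonzero $\mathbf c\in\mathbb R^{n+1}$. Put $\nu=\sum_jc_jP_j$ and $d(\mathbf c)=\sum_{k>0}|\nu_k-\nu_{-k}|$. If $n$ signs $z_i$ have sum $k$, then $\prod_i(1+\zeta z_i)$ equals
$$\chi_k(\zeta)=(1+\zeta)^{(n+k)/2}(1-\zeta)^{(n-k)/2}.$$
Taking expectations gives $Q_{\mathbf c}=\sum_k\nu_k\chi_k$. Since $\chi_k(-\zeta)=\chi_{-k}(\zeta)$, the polynomial
$$E=Q_{\mathbf c}-\sum_{k>0}(\nu_k-\nu_{-k})\chi_k$$
is even.

Let $|\zeta|\le b$ and $\operatorname{Re}\zeta\le0$. Then $|1+\zeta|\le|1-\zeta|$, so $|\chi_k|\le|1-\zeta^2|^{n/2}\le e^{nb^2/2}$ for $k>0$. By (S6), $|Q_{\mathbf c}|\le\|\mathbf c\|_1e^{n\varphi}$. As $\varphi\ge-\theta b$, it follows that
$$|E|\le\big(\|\mathbf c\|_1+(B-1)\,d(\mathbf c)\big)\,e^{n\varphi}.$$
Both $E$ and $\varphi$ are even, so this holds on the whole disc $|\zeta|\le b$. Lemma S1 and the bound $|Q_{\mathbf c}(0)-E(0)|\le d(\mathbf c)$ now give
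$$\sum_jc_j=Q_{\mathbf c}(0)\le\beta\|\mathbf c\|_1+B\,d(\mathbf c).\tag{S8}$$

**Duality.** Consider the set of vectors $(\mathbb E_{P_j}g+e_j)_{j=0}^n$, where $g$ is odd, $|g|\le B$ and $|e_j|\le\beta$. This set is compact and convex, and its support function is the right side of (S8). By (S8), no hyperplane separates it from $(1,\dots,1)$. So it contains this vector, which is (3).

**Sampling error.** By Lemma 2, each $\hat p_i$ has bias at most $\varepsilon/4$. Its summands lie in an interval of length $B$. By Hoeffding's inequality, it deviates from its mean by $\varepsilon/4$ or more with probability at most $2e^{-S\varepsilon^2/(8B^2)}$. A union bound over two classifiers, or over all $M$, completes the proof. $\square$

## E. Lower bound on the sample size

*Proof of Theorem 3.* Put $r=L/(100M\theta^2)$. Since $M\ge M_c$, we have $r\theta\le1$.

Suppose first that $r<2$, so that $L^2/(M\theta^2)<200L$. Take two equiprobable classes. Let $f_1$ have error rate $1/8$, let $f_2$ have error rate $1/8\pm\varepsilon$, and let the others be perfect. This ensemble belongs to both special cases. Telling the two coins apart takes $\Omega(\varepsilon^{-2})$ instances, which proves the claim.

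Now let $r\ge2$ and $d=\lfloor rL/8\rfloor$. Let $m\le1$ be the uniform distance on $[\theta,r\theta]$ from the constant $1$ to the odd polynomials of degree at most $d$, and let $h$ attain it. Then $1-h(t)^2$ is a polynomial of degree at most $d$ in $t^2$. It equals $1$ at $t=0$ and has modulus at most $3m$ on $[\theta,r\theta]$. The extremal property of Chebyshev polynomials gives
$$1\le3m\Big(\frac{r+1}{r-1}\Big)^d\le3m\,e^{4d/r}\le3m\,\varepsilon^{-1/2}.$$
So $m\ge16\varepsilon$ for small $\varepsilon$.

By the Hahn–Banach and Riesz theorems, there is a signed measure on $[\theta,r\theta]$ with norm $1$ and mass $m$ whose odd moments vanish up to degree $d$. Let $\sigma$ be its image under $t\mapsto(t,\dots,t)\in[\theta,1]^{M-1}$. Every $j>d$ satisfies $j\ge rL/8$, so
$$D^2\le\sum_{j>d}\binom{M-1}{j}(r\theta)^{2j}\le\sum_{j>d}\Big(\frac{eMr^2\theta^2}{j}\Big)^j\le\sum_{j>d}4^{-j}\le\tfrac43\cdot4^{-rL/8}.$$

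Under instance difficulty, Lemma 1(a) forces $SD/2\ge1/3$. With many classes, Lemma 1(b) forces $SD/2\ge2/9$ as $K\to\infty$. In either case $\log S\ge\frac{\log2}{8}\,rL-C$. Since $rL=L^2/(100M\theta^2)\ge2L$, the theorem follows. $\square$
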